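# When One Analog Neuron Can Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify binary-state neural networks with one extra analog neuron (1ANNs) and real weights by the self-loop weight $w$ of this neuron. A theorem of Šíma states that no 1ANN accepts $\{0^n1^n \mid n\ge1\}$. We show that this is true exactly for $|w|<1$, and false for every other $w$, even online. For $|w|<1$ we prove a stronger lower bound: offline networks are no more powerful than online ones, and they accept no non-regular context-free language that is deterministic or bounded. Nevertheless, every $w\ne0$ admits some non-regular context-free language. For $|w|=1$, 1ANNs count but miss some deterministic languages. For each $|w|>1$, they accept all languages offline, and exactly P/poly in polynomial time. Thus, with real weights, the offline analog neuron hierarchy collapses to its first level.

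**Keywords:** Recurrent neural network · Analog neuron hierarchy · Context-free language · Nonuniform complexity · Piecewise affine contraction.

## 1 Introduction

What a recurrent neural network can compute is governed by the numbers allowed as its weights. Binary-state networks are finite automata [11]. Networks of saturated-linear units with rational weights simulate Turing machines [14]. With real weights they accept every language in exponential time, and the class P/poly in polynomial time [13].

To find out how many analog units this power requires, Šíma studied binary-state networks with $\alpha$ extra analog neurons ($\alpha$ANNs). Such a network works *online* if it spends bounded time on each input symbol, and *offline* if no bound is imposed. For rational weights, online 1ANNs accept only context-sensitive languages, some of which are not context-free [16]. Two analog neurons suffice for all deterministic context-free languages, and three for Turing machines [15, 17].

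The lower bounds for offline 1ANNs concern the language $L_\#=\{0^n1^n\mid n\ge1\}$. The main theorem of [15], stated also in [17], says that no 1ANN with real weights accepts $L_\#$. The strongest subsequent statement is that online 1ANNs accept no non-regular deterministic language [18, 19]. It is derived from that theorem through a reduction of Jančar and Šíma [6]. Šíma asked whether a 1ANN can accept a non-regular context-free language, and whether it can accept a non-context-sensitive language offline [15]. He conjectured a negative answer to the first question [18].

In this paper, we show that the theorem on $L_\#$ needs a hypothesis, and we determine this hypothesis exactly. Let $w$ be the self-loop weight of the analog neuron. The proof in [15] infers $|w|<1$ (written there as $|\beta|>1$ for $\beta=1/w$) from the fact that the analog state stays in $(0,1)$. This inference is not valid, because the binary neurons can keep the state in range by feedback. For example, with $w=1$ they can add and subtract $\sqrt2$ modulo 1, which yields a counter. We prove the following classification for real weights. Each row holds for every individual $w$ in its range.

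| Self-loop | Is $L_\#$ accepted? | Offline power | Theorems |
|---|---|---|---|
| $\lvert w\rvert<1$ | no, not even offline | same as online; no non-regular deterministic or bounded context-free language | 1 |
| $\lvert w\rvert=1$ | yes, online | not all deterministic languages | 3 |
| $\lvert w\rvert>1$ | yes, online | all languages; P/poly in polynomial time | 4, 5 |

The first row strengthens the lower bounds of [15, 18] in the whole range where they are true. Its proof is independent of [15], and combines interval dynamics with the product formula for number fields. It cannot be extended to all context-free languages for any $w\neq0$ (Theorem 2).

The last row says that one analog neuron already has the full power established in [13] for arbitrary analog networks. Hence, for real weights, both questions above have positive answers and the conjecture fails. Our constructions use irrational weights. For rational weights with a non-integer $w$ such that $|w|>1$, we do not know whether $L_\#$ can be accepted.

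Section 2 defines the model and a way of programming it. Sections 3, 4, and 5 treat the cases $|w|<1$, $|w|=1$, and $|w|>1$. Section 6 lists open problems.

## 2 Neural Networks with One Extra Analog Unit

We use the model of [15]. A 1ANN $\mathcal N$ has neurons $1,\dots,s$, real weights $w_{ji}$, and real biases $w_{j0}$. It starts in a state $\mathbf y^{(0)}\in\{0,1\}^s$ and evolves by

$$\xi_j^{(t)}=w_{j0}+\sum_{i=1}^s w_{ji}y_i^{(t)},\qquad y_1^{(t+1)}=\sigma\big(\xi_1^{(t)}\big),\qquad y_j^{(t+1)}=H\big(\xi_j^{(t)}\big)\quad(j\ge2).$$

Here $\sigma(\xi)=\min(1,\max(0,\xi))$, while $H(\xi)$ is 1 for $\xi\ge0$ and 0 otherwise. We write $w=w_{11}$.

Three binary neurons nxt, inp, and out serve for communication. The state of inp is set externally. Whenever nxt fires, inp holds the next input bit one step later, and at all other times it is 0. Let $\tau_k-1$ be the time of the $k$th firing of nxt, and let $\tau_0=0$. A word $x_1\dots x_n$ belongs to $\mathcal L(\mathcal N)$ if $\tau_{n+1}$ exists and out fires at time $\tau_{n+1}-1$. The running time is $\tau_{n+1}$. The network is *online* if all $\tau_k$ exist and $\tau_{k+1}-\tau_k$ is bounded by a constant independent of the input.

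Our constructions use a simpler device. A *register automaton with multiplier* $\rho$ has a finite control, a real register $r$ with a given initial value, and finitely many real thresholds. Some control states are *reading*, and some reading states are *accepting*. In one move, the automaton observes its control state and the result ($<$, $=$, $>$) of comparing $r$ with each threshold. In a reading state it also consumes and observes the next input bit. The observation determines a new control state and a real number $d$, and $r$ is replaced by $\rho r+d$. A word is accepted if the first reading state reached after consuming it is accepting. The automaton is *bounded* if $|r|$ is bounded uniformly over all computations.

**Lemma 1.** *Let $k\ge4$. Every bounded register automaton with multiplier $w^k$ is simulated, with $k$ steps per move, by a 1ANN with self-loop weight $w$. Its weights lie in the field generated by $w$ and the constants of the automaton.*

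*Proof.* We represent $r$ by $y_1=\frac12+\eta r$ for a small rational $\eta>0$. Put $w_{10}=(1-w)/2$. In the absence of other inputs, each step then multiplies $y_1-\frac12$ by $w$. Copies, conjunctions, and disjunctions of bits and their negations are threshold gates. One move occupies the following local times, where time $k$ is time 0 of the next move.

- At time 0, the neuron of the current control state $q$ fires, and those of the other control states do not.
- At time 1, a copy of this neuron fires, nxt fires iff $q$ is reading, and out fires iff $q$ is accepting. For each threshold $c$, two neurons hold $H(y_1^{(0)}-\frac12-\eta c)$ and $H(\frac12+\eta c-y_1^{(0)})$.
- At time 2, further copies hold $q$ and the comparison bits, and inp holds the input bit if one was requested.
- At time 3, exactly one of a family of conjunctions, one for each possible observation, fires. Its signal is delayed by copying until time $k-1$.
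- The neuron carrying this signal at time $k-1$ has weight $\eta d$ to the analog neuron, and it activates the neuron of the new control state.

The successive excitations of the analog neuron are $\frac12+\eta w^tr$ for $1\le t<k$, followed by $\frac12+\eta(w^kr+d)$. For small $\eta$ they all lie in $(0,1)$, so the simulation is exact.

Initially all neurons are 0, except for one that fires only at the start. It activates the neuron of the initial control state and has weight $w/2+\eta r_0$ to the analog neuron, where $r_0$ is the initial register value. One step later the first move begins with $y_1=\frac12+\eta r_0$. □

## 3 A Contracting Analog Neuron Cannot Count

In this section, we show that for $|w|<1$ a network fed with a periodic input cannot wait arbitrarily long for an event that eventually happens. There are two ways in which it might do so. The analog state could enter an open interval for the first time very late, which we exclude by comparing lengths. It could also hit a threshold exactly, very late. This can happen from some real starting values, but an arithmetic argument shows that it cannot happen from values that the network is able to produce.

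Recall that a language is *bounded* if it is contained in $\mathbf v_1^*\cdots\mathbf v_r^*$ for some nonempty words $\mathbf v_i$.

**Theorem 1.** *Let $L$ be accepted offline by a 1ANN with real weights and $|w|<1$.*

1. *$L$ is accepted online by a 1ANN with the same self-loop weight.*
2. *If $L$ is a deterministic or a bounded context-free language, then $L$ is regular. In particular, $L\neq L_\#$.*

We first describe the dynamics. Let $\Delta$ be the finite set of values $w_{10}+\sum_{i\ge2}w_{1i}y_i$ with $y_i\in\{0,1\}$, and let

$$Y=\Big\{\textstyle\sum_{j=0}^Ne_jw^j \;\Big|\; N\ge0,\ e_j\in\Delta\cup\{0,1\}\Big\}\cap[0,1].$$

The set $Y$ contains 0 and 1 and is closed under $y\mapsto\sigma(wy+d)$ for $d\in\Delta$. Thus it contains every analog state of every computation.

An *interval system* is a map $S$ from $Q\times[0,1]$ to itself, with $Q$ finite, together with a finite set $P\subset[0,1]$ containing 0 and 1. The points of $Q\times P$ are *breakpoints*. The sets $\{q\}\times(p,p')$, for consecutive $p<p'$ in $P$, are *cells*. We require that:

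- the second coordinate of $S(q,y)$ is $\sigma(wy+d_q)$, where $d_q\in\Delta$;
- on each cell, the first coordinate of $S$ is constant;
- on each cell, the second coordinate is either identically $wy+d_q$ (an *affine* cell), or identically 0 or 1 (a *saturated* cell).

These conditions survive enlarging $P$. A 1ANN whose input is supplied by a finite-state device is an interval system, since each binary neuron compares $y_1$ with one of finitely many thresholds.

Call a set *simple* if it is a finite union of sets $\{q\}\times I$, where $I$ is an interval or a point. Simple sets are closed under Boolean operations and under preimages by interval systems. An orbit segment $\zeta_0,\dots,\zeta_t$, where $\zeta_{i+1}=S\zeta_i$, is *free* if it contains no breakpoint. For cells $C_0,\dots,C_t$, the *cylinder* $[C_0\dots C_t]$ consists of all $\zeta$ with $S^i\zeta\in C_i$ for $0\le i\le t$.

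Let $w\ne0$. A saturated cell is mapped to a breakpoint. Hence in a nonempty cylinder with $t\ge1$ the cell $C_0$ is affine, and

$$[C_0\dots C_t]=C_0\cap g^{-1}\big([C_1\dots C_t]\big),\tag{1}$$

where $g$ is the affine extension of $S|_{C_0}$ to the real line. In particular, nonempty cylinders are open intervals. The next lemma adapts the classical argument for first-return maps of interval exchanges (cf. [7]).

**Lemma 2.** *For every interval system with $0<|w|\le1$ there is $K$ with the following property. If $\zeta_0,\dots,\zeta_t$ is free and the cell of $\zeta_t$ contains no earlier $\zeta_i$, then $t\le K$.*

*Proof.* Fix a cell $A$, and consider the nonempty cylinders $[C_0\dots C_t]$ with $C_t=A$ and $C_i\ne A$ for $i<t$. They are pairwise disjoint, so at most two per cell share an endpoint with the cell containing them. Let $\eta>0$ be the least length of these exceptional cylinders, which include $A$ itself.

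By (1), any other member of the family is the entire preimage $g^{-1}([C_1\dots C_t])$. It is therefore at least as long as $[C_1\dots C_t]$, which also belongs to the family. By induction on $t$, all members have length at least $\eta$. Being disjoint, they are finite in number. □

The arithmetic part of the following proof is in the spirit of the estimates on algebraic conjugates in [3, 4].

**Lemma 3.** *For every interval system with $0<|w|<1$ there is $K$ with the following property. If $\zeta_0\in Q\times Y$, the segment $\zeta_0,\dots,\zeta_{t-1}$ is free, and $\zeta_t$ is a breakpoint, then $t\le K$.*

*Proof.* If the cell of $\zeta_{t-1}$ is saturated, then it was not visited earlier, and Lemma 2 applies. Otherwise, the second coordinates $y_i$ of $\zeta_i$ satisfy $y_{i+1}=wy_i+d_i$ with $d_i\in\Delta$ for all $i<t$. The points $\zeta_0,\dots,\zeta_t$ are distinct, since a repetition would make $\zeta_t$ occur earlier. All constants below depend only on the system.

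*There are few cylinders.* Let $p(k)$ be the number of nonempty cylinders of $k$ cells. We claim that

$$p(k)\le2^{o(k)}.\tag{2}$$

This is an instance of a known zero-entropy phenomenon [9], and it has a short proof. Fix $\ell$, and let $\eta$ be a positive lower bound on the lengths of the nonempty cylinders of $\ell$ cells. The map $S^k$ sends a cylinder of $k$ cells onto a point or an interval of length at most $|w|^k$. Once $|w|^k<\eta$, this image meets at most two cylinders of $\ell$ cells. Thus $p(k+\ell)\le2p(k)$ for large $k$. Since $\ell$ is arbitrary, (2) follows.

*Repetitions are short.* Suppose that $i<j$, $j+k\le t$, and $\zeta_i,\zeta_j$ lie in the same cylinder of $k\ge1$ cells. We claim that

$$k\le C\log(t+2).\tag{3}$$

We have $y_i\ne y_j$ and $y_{i+k}-y_{j+k}=w^k(y_i-y_j)$. Let $F=\mathbb Q(w)$, and fix a basis of the finite-dimensional $F$-vector space spanned by $\Delta\cup P$ in $\mathbb R$. Rescale its coordinate functionals so that they map $\Delta\cup P$ into $\mathbb Z[w]$. Fix integer polynomials representing these finitely many values, and let $h$ bound their degrees. One of the functionals, say $\pi$, gives

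$$\gamma=\pi(y_i-y_j)\ne0,\qquad \gamma'=\pi(y_{i+k}-y_{j+k})=w^k\gamma .$$

Every $y_l$ with $0\le l\le t$ belongs to $Y$. It can also be computed backwards from $y_t\in P$:

$$y_l=w^{l-t}y_t-\sum_{m=l}^{t-1}d_mw^{l-m-1}.$$

Applying $\pi$, we see that each of $\gamma,\gamma'$ has two representations

$$\sum_{m=0}^{M}b_mw^m=\sum_{m=-t}^{h}b'_mw^m,\tag{4}$$

where the integers $b_m,b'_m$ are bounded in absolute value by a constant. No bound on $M$ is needed.

If $w$ is transcendental, the two sides of (4) agree term by term. Then $\gamma$ and $w^k\gamma$ are nonzero polynomials in $w$ of degree at most $h$, so $k\le h$.

If $w$ is algebraic, consider the absolute values $|\cdot|_v$ of $F$ that extend the usual or a $p$-adic absolute value of $\mathbb Q$, with local degrees $n_v$. Use the left side of (4) when $|w|_v<1$, and the right side otherwise. This bounds both $|\gamma|_v$ and $|\gamma'|_v$ by

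$$\max(1,|w|_v)^h\quad\text{for non-archimedean }v,\qquad C_1(t+1)\quad\text{for archimedean }v.$$

The first bound equals 1 for all but finitely many $v$. For the given real embedding we have in addition $|\gamma'|=|w|^k|\gamma|\le C_1(t+1)|w|^k$. The product formula now yields

$$1=\prod_v|\gamma'|_v^{n_v}\le C_2\,(t+1)^{[F:\mathbb Q]}\,|w|^k,$$

which proves (3).

Finally, take $k=\lfloor C\log(t+2)\rfloor+1$, which is at most $t$ for large $t$. By (3), the points $\zeta_0,\dots,\zeta_{t-k}$ lie in distinct cylinders of $k$ cells. By (2), $t-k+1\le p(k)\le t^{o(1)}$. Hence $t$ is bounded. □

**Lemma 4.** *For every interval system with $|w|<1$ and every simple set $A$ there is $K$ such that each orbit that starts in $Q\times Y$ and meets $A$ does so within $K$ steps.*

*Proof.* For $w=0$ the map $S$ has finite range, and the claim is clear. Otherwise, enlarge $P$ so that $A$ is a union of cells and breakpoints. Let $\zeta_t$ be the first point of the orbit in $A$. Then $\zeta_0,\dots,\zeta_t$ are distinct, so at most $|Q||P|$ of them are breakpoints. Each maximal free part of this segment starts in $Q\times Y$. Either it is followed by a breakpoint, and Lemma 3 bounds its length, or it ends at $\zeta_t$, and Lemma 2 does. □

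*Proof of Theorem 1.* From each time $\tau_k$ until nxt fires, the network follows the interval system in which inp is reset to 0 at every step. Apply Lemma 4 to the set $y_{\rm nxt}=1$. It follows that nxt fires by time $\tau_k+K$, or never again.

Add a binary shift register that records the recent states of nxt, and a neuron that fires permanently once nxt has been silent for $K+1$ steps. As the new nxt and out, take duplicates of the old ones with a large positive and a large negative weight, respectively, from this neuron. The new network is online. It rejects the words on which the old one did not halt, and otherwise agrees with it. This proves part 1, and we now assume that the network is online.

We derive the following property of $L$.

(∗) *For every nonempty word $\mathbf v$ and finite set $Z$ of words there is $K(\mathbf v,Z)$ such that, for every word $\mathbf u$ and every $n\ge0$, some $m\le K(\mathbf v,Z)$ satisfies*
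$$\mathbf u\mathbf v^m\mathbf z\in L\iff\mathbf u\mathbf v^n\mathbf z\in L\qquad\text{for all }\mathbf z\in Z.$$

Consider the interval system consisting of the network and a cyclic pointer into $\mathbf v$ that supplies the requested bits. Call a point *ready* if $y_{\rm nxt}=1$ and the pointer is at the beginning of $\mathbf v$. Start at the ready point given by the network state that decides $\mathbf u$. The successive ready points of its orbit decide $\mathbf u,\mathbf u\mathbf v,\mathbf u\mathbf v^2,\dots$

Since the network is online, a fixed number $T$ of steps suffices to read and decide any further word of $Z$. For $Z'\subseteq Z$, let $A_{Z'}$ be the set of ready points from which, among the words of $Z$, exactly those of $Z'$ are accepted within $T$ steps. This set is simple. Applying Lemma 4 to the finitely many sets $A_{Z'}$ proves (∗).

Suppose that $L$ is a non-regular deterministic context-free language. By [6, Theorem 1], there are nonempty words $\mathbf u_1,\mathbf u_2,\mathbf u_3,\mathbf v,\mathbf z$ and a language $L'$, equal to $L$ or to its complement, such that for all $m\ge0$ and $n>0$,

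$$\big(\mathbf u_1\mathbf u_2^m\mathbf u_3\mathbf v^{n-1}\mathbf z\notin L'\ \text{ and }\ \mathbf u_1\mathbf u_2^m\mathbf u_3\mathbf v^{n}\mathbf z\in L'\big)\iff m=n .$$

Take $Z=\{\mathbf z,\mathbf v\mathbf z\}$ and $\mathbf u=\mathbf u_1\mathbf u_2^m\mathbf u_3$ in (∗). We obtain $m-1\le K(\mathbf v,Z)$ for every $m\geq 1$, a contradiction.

For bounded languages we need a consequence of (∗). Given $\mathbf v$ and $\mathbf z$, put

$$K=K(\mathbf v,\{\mathbf z\}),\qquad K'=K(\mathbf v,\{\mathbf z,\mathbf v\mathbf z,\dots,\mathbf v^K\mathbf z\}).$$

For any $\mathbf u$, if the truth value of $\mathbf u\mathbf v^n\mathbf z\in L$ is eventually constant, then it is constant for $n\ge K'$. Indeed, the eventual value occurs $K+1$ times in a row starting at some $m\le K'$. By (∗) applied to $\mathbf u\mathbf v^m$, the other value never occurs afterwards.

Now let $L\subseteq\mathbf v_1^*\cdots\mathbf v_r^*$ be context-free. The set $E=\{(m_1,\dots,m_r)\mid\mathbf v_1^{m_1}\cdots\mathbf v_r^{m_r}\in L\}$ is semilinear, and hence a Boolean combination of linear inequalities and congruences [5]. Let $p$ be a common modulus. When one coordinate is repeatedly increased by $p$, membership in $E$ is eventually constant.

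For $i=r,\dots,1$ we find $K_i$ such that adding $p$ to $m_i\ge K_i$ never changes membership. By the previous stages we may assume $m_j<K_j+p$ for all $j>i$. This leaves finitely many suffixes $\mathbf z=\mathbf v_i^a\mathbf v_{i+1}^{m_{i+1}}\cdots\mathbf v_r^{m_r}$ with $0\le a<p$. Apply the preceding observation to them with $\mathbf v=\mathbf v_i^p$, and let $K_i$ be $p$ times the largest $K'$. Thus $E$ is a finite union of products of singletons and arithmetic progressions, and $L$ is regular. □

Part 2 does not extend to arbitrary context-free languages. We use the known realization of Sturmian words by contracted rotations (see [10]).

**Theorem 2.** *For every $w\ne0$, some online 1ANN with self-loop weight $w$ accepts a non-regular context-free language.*

*Proof.* For $|w|\ge1$ this follows from Theorems 3 and 5 below. Let $0<|w|<1$, $\lambda=w^4$, and $\theta=(3-\sqrt5)/2$. Write $\{x\}$ for the fractional part of $x$. The Fibonacci word $f_1f_2\ldots=01001\ldots$, the fixed point of $0\mapsto01$, $1\mapsto0$, has $f_n=1$ iff $\{n\theta\}\ge1-\theta$.

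Berstel [2] proved that the finite words that are not prefixes of a given infinite word generated by an iterated morphism form a context-free language. For the Fibonacci word this language is not regular, because the word is not eventually periodic.

The function $\varphi(x)=\sum_{j\ge1}\lambda^j\lfloor x-j\theta\rfloor$ is strictly increasing, since its jumps are dense. It satisfies

$$\varphi(x+\theta)=\lambda\lfloor x\rfloor+\lambda\varphi(x),\qquad \varphi(x-1)=\varphi(x)-\frac{\lambda}{1-\lambda}.$$

Hence the bounded sequence $r_n=\varphi(\{n\theta\})$ obeys

$$f_n=1\iff r_n\ge\varphi(1-\theta),\qquad r_{n+1}=\lambda r_n-\frac{\lambda f_n}{1-\lambda}.$$

A register automaton with multiplier $\lambda$ can thus generate $f_n$ in its $n$th move, compare it with $x_n$, and accept from the first mismatch on. Apply Lemma 1. □

The same recurrence takes $\varphi(\{-n\theta\})$ to $\varphi(0)$ in exactly $n$ moves and no sooner. So the restriction to starting values in $Y$ cannot be dropped from Lemmas 3 and 4.

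## 4 A Unit Self-Loop Suffices for Counting

For $|w|=1$, the analog neuron can perform an irrational rotation. This way of counting is familiar from quantum finite automata [1]. On the other hand, Lemma 2 still applies and limits the amount of stored information. The *quotient* of $L$ by a word $\mathbf u$ is $\{\mathbf z\mid\mathbf u\mathbf z\in L\}$.

**Theorem 3.** *Let $w\in\{-1,1\}$.*

1. *$L_\#$ is accepted online by a 1ANN with self-loop weight $w$ and all weights in $\mathbb Q(\sqrt2)$.*
2. *A language accepted offline by a 1ANN with real weights and self-loop weight $w$ has only $n^{O(1)}$ quotients by words of length at most $n$. Hence some deterministic context-free language is accepted by no such network.*

*Proof.* For part 1, let $\theta=\sqrt2-1$. Take a register automaton with multiplier $w^4=1$, thresholds $0,\theta,1-\theta$, and initial value 0.

- On input 0, it adds $\theta$ if $r<1-\theta$, and $\theta-1$ otherwise.
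- On input 1, it adds $-\theta$ if $r\ge\theta$, and $1-\theta$ otherwise.

After $a$ zeros and $b$ ones we have $r=\{(a-b)\theta\}\in[0,1)$, which vanishes iff $a=b$. Each reading move is followed by a non-reading move that leaves $r$ unchanged and tests whether $r=0$. The automaton accepts if this test succeeds and the input so far lies in $0^+1^+$, which the finite control checks. Apply Lemma 1.

For part 2, consider again the interval system in which inp is reset to 0, and take $K$ from Lemma 2. The states at times $\tau_k,\dots,\tau_{k+1}-1$ form an orbit segment in which only the last point has $y_{\rm nxt}=1$. Every free suffix of this segment therefore has at most $K+1$ points.

The initial state is a breakpoint. Consequently, a state that decides a word of length at most $n$ comes at most $(n+1)(K+1)$ steps after the last breakpoint of the computation. None of these steps saturates the analog neuron, so its final state is

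$$\pm p+\sum_{d\in\Delta}m_d\,d,\qquad p\in P,\quad m_d\in\mathbb Z,\quad |m_d|\le(n+1)(K+1).$$

There are $O(n^{|\Delta|})$ such network states, and each determines a quotient. Words on which the network does not halt have the empty quotient.

Finally, let $\mu$ be the morphism $0\mapsto00$, $1\mapsto01$, and let $\mathbf x^R$ be the reversal of $\mathbf x$. The deterministic language $\{\mu(\mathbf x)11\mathbf x^R\mid\mathbf x\in\{0,1\}^*\}$ has at least $2^n$ quotients by words of length $2n$. □

## 5 An Expanding Analog Neuron Accepts Every Language

For $|w|>1$, the self-loop shifts the digits of the analog state towards the front, where the binary neurons read and remove them. This gives one-way access to advice stored in a real weight, as in [13]. We show that it also gives a writable memory. When the network adds a constant with sparse nonzero digits, it plants signals that reach the front after prescribed delays. We formalize this first.

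An *echo automaton* has a finite control with reading and accepting states as before, and a bounded integer *advice* sequence $a_1,a_2,\dots$ It has *tracks* $g=1,\dots,h$, each with a *filter* $f_g:\{1,2,\dots\}\to\{-1,0,1\}$. In move $t=1,2,\dots$ it emits an integer $c_g(t)$ on each track. For $u\ge t$, put

$$e_g(t,u)=\sum_{1\le t'<t}c_g(t')\,f_g(u-t').$$

In move $t$ the automaton observes its control state, the advice $a_t$, the *echoes* $e_1(t,t),\dots,e_h(t,t)$, and, in a reading state, the next input bit. The observation determines the new control state and the emitted integers. The automaton is *bounded* if there is $B$ with $|e_g(t,u)|\le B$ for all $g$, all $u\ge t$, and all inputs.

**Lemma 5.** *For every $w$ with $|w|>1$, each bounded echo automaton is simulated by a 1ANN with self-loop weight $w$, with a constant number of steps per move.*

*Proof.* Let the integer $B\ge1$ also bound the advice, and put $m=2B+1$. The integer

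$$z(t,u)=a_u+\sum_{g=1}^h m^ge_g(t,u)$$

has absolute value at most $Z=m^{h+1}$. Its digits in the balanced base-$m$ system are $a_u$ and the $e_g(t,u)$. Choose an even $k\ge4$ such that $\rho=w^k>2Z+1$, and define

$$r_t=\sum_{u\ge t}z(t,u)\rho^{t-u},\qquad F_g=\sum_{j\ge1}f_g(j)\rho^{1-j}.$$

Then $|r_t-z(t,t)|\le Z/(\rho-1)<\frac12$. So $r_t$ is bounded, and comparing it with finitely many half-integers reveals the advice and the echoes of move $t$.

The value $r_1$ depends only on the advice. For $u>t$ we have $z(t+1,u)-z(t,u)=\sum_gm^gc_g(t)f_g(u-t)$, and therefore

$$r_{t+1}=\rho r_t-\rho z(t,t)+\sum_{g=1}^h m^gc_g(t)F_g .$$

This is a move of a register automaton with multiplier $\rho$, and Lemma 1 applies. □

If the delays are chosen so that no two signals ever arrive together, then any stored bit can be recalled at a time fixed by the advice. This is enough to evaluate circuits.

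**Theorem 4.** *Fix any $w$ with $|w|>1$. Every language $L\subseteq\{0,1\}^*$ is accepted offline in time $2^{O(n)}$ by a 1ANN with real weights and self-loop weight $w$. The languages accepted by such networks in polynomial time are exactly those in P/poly.*

*Proof.* Consider infinite straight-line programs with a one-bit accumulator $A$, write-once Boolean variables, and four operations:

- `read` announces $A$ as the decision on the current prefix and puts the next input bit into $A$;
- `store` copies $A$ to a fresh variable;
- `load` $j$ copies variable $j$ to $A$;
- `nand` $j$ replaces $A$ by the NAND of $A$ and variable $j$.

Initially $A$ tells whether the empty word is in $L$. For $n=1,2,\dots$, the program reads and stores $x_n$, evaluates gate by gate a NAND circuit for $L\cap\{0,1\}^n$, and loads its output. Words of length $n$ are decided after $O(2^n)$ operations for arbitrary $L$, and after polynomially many for $L\in{\rm P/poly}$.

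We schedule the operations greedily. Let $\tau$ be the time of the last scheduled operation, initially 1. We maintain the set $T$ of times of `store` operations and a set $D$ of positive delays, both initially empty, such that

$$\text{the sums } t'+d\ \text{ with }(t',d)\in T\times D\text{ are pairwise distinct.}\tag{5}$$

The $N$th operation receives the least admissible time $t\ge\tau+N$, where admissibility is defined as follows.

- For `read`, every $t$ is admissible.
- For `store`, we require $t+d\ne t'+d'$ for all $d,d'\in D$ and $t'\in T$. We then add $t$ to $T$.
- For `load` or `nand` of the variable stored at time $t_0$, put $d=t-t_0$. We require $t''+d\ne t'+d'$ for all $t',t''\in T$ and $d'\in D$. We then add $d$ to $D$.

Each choice preserves (5) and excludes at most $N^3$ values of $t$. Thus the $N$th operation is scheduled at time $O(N^4)$. The schedule does not depend on the input, and (5) holds for the final infinite sets $T$ and $D$.

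Take an echo automaton with one track, whose filter is the indicator function of $D$. Its control holds $A$. The advice $a_t$ specifies which kind of operation, if any, is scheduled at each of the times $t$ and $t+1$. The latter tells the control when to enter a reading state. The automaton emits $A$ at each `store`, and 0 otherwise.

By (5), the sum defining $e_1(t,u)$ has at most one nonzero term, so the automaton is bounded. At the time $t=t_0+d$ of a `load` or `nand`, the echo equals $c_1(t_0)$, which is the required variable. Hence the automaton executes the program, and Lemma 5 gives networks with the stated time bounds.

For the converse we use Koiran's theorem [8]: the binary languages decided in polynomial time in the weak Blum–Shub–Smale model with real constants are exactly those in P/poly. Simulating $t$ steps of a network takes $O(t)$ additions, comparisons, and multiplications by constants. All values that occur are integer polynomials in the weights, of degree $O(t)$ and with $O(t)$-bit coefficients. So polynomial network time gives polynomial time in the weak model. □

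The last argument applies to any number of analog neurons. Hence, with real weights, further analog neurons add nothing to either polynomial or unrestricted time.

Uncomputable weights are not needed to go beyond context-sensitive languages. If $L$ is decidable, the schedule can be made computable, and $D$ is decidable because the $N$th operation can only introduce a delay $d\ge N$. Thus every decidable language is accepted by a 1ANN with $w=2$ and computable real weights.

It remains to count online, when there is no time to wait for a delayed bit. We interleave infinitely many finite records, of which the $k$th is updated about once in $4^k$ moves. This resembles the oblivious real-time counters of Seiferas and Vitányi [12]. Each record remembers roughly when the zeros ended, on its own time scale. Shortly before time $2n$ on that scale, it warns the record below it. Alternating signs in the filters keep the unwanted echoes bounded.

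**Theorem 5.** *For every $w$ with $|w|>1$, the language $L_\#$ is accepted online by a 1ANN with real weights and self-loop weight $w$.*

*Proof.* By Lemma 5, it suffices to construct a bounded echo automaton that reads one bit in each move. Its finite control rejects words outside $0^+1^+$. For all other purposes, it treats every bit after the first 1 as a 1. Nothing but 0 is emitted before the first 1, so we may assume that the input is $0^n111\ldots$ with $n\ge0$.

An *index* is a positive integer not divisible by 4. Write each time $t\ge1$ as $t=4^ki$ with an index $i$. Call $k$ the *level* of $t$, and $i\bmod4$ its *type*. The advice $a_t$ gives $k\bmod2$ and $i\bmod64$, and tells whether $k=0$ and whether $i\le42$.

Let $I_k$ be the least index with $4^kI_k>n$, and put $J_k=2I_k-10$. Since $n/4^k<I_k\le n/4^k+2$, we have

$$-1\le4I_{k+1}-I_k\le7.\tag{6}$$

*Records and their transport.* In move $4^ki$ the automaton computes a record $R(k,i)$. It is 0 for $i<I_k$. For $i\geq I_k$ it is a code in $\{1,\dots,192\}$ for $I_k\bmod64$ and a stage. The stages are *waiting*, *warned*, and *ringing*, and on each level they only advance in this order.

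There are three tracks. A move of type $g$ emits its record on track $g$, and 0 on the other two. Put $\delta_1=\delta_2=1$ and $\delta_3=2$. Let $f_g(\delta_g4^j)=(-1)^j$ for $j\ge0$, and let $f_g$ vanish elsewhere. Then

$$e_g(t,u)=\sum_{j:\ 1\le u-\delta_g4^j<t}(-1)^j\,c_g(u-\delta_g4^j).\tag{7}$$

Let $u=4^ki$. For $j<k$, the time $u-\delta_g4^j$ has type $4-\delta_g\ne g$, so its term vanishes. For $j>k$, this time, if positive, has the same level and type as $u$. Hence, if the type of $u$ is not $g$, then

$$e_g(u,u)=(-1)^k\,c_g(u-\delta_g4^k),$$

where emissions at nonpositive times count as 0.

A move of type 2, 3, or 1 therefore obtains the previous record of its level from track 1, 2, or 3, respectively. For $i=1$ it obtains 0. If $i\equiv9\pmod{16}$, it also obtains $R(k+1,(i-1)/4)$ from track 2, because $(i-1)/4\equiv2\pmod4$. All other echoes are ignored.

*Updating a record.* In move $4^ki$ the following rules are applied, in this order, to the previous record of level $k$.

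1. If the record is 0 and the input bit is 1, then $i=I_k$. Store $i\bmod64$. The stage is warned if $i\le42$, and waiting otherwise.
2. If the stage is waiting, $i\equiv9\pmod{16}$, and $R(k+1,(i-1)/4)$ is ringing, then the stage becomes warned.
3. If the stage is warned and $J_k-i$ is congruent modulo 64 to one of $0,-1,\dots,-9$, then the stage becomes ringing.

*Boundedness.* In (7), the emissions with $j>k$ are either all zero or are records of level $k$ in reverse chronological order. They form at most three runs of equal nonzero values. The alternating sum over each run has absolute value at most 192. Adding the term $j=k$, we get $|e_g(t,u)|\le4\cdot192$.

*Correctness.* We claim that

$$R(k,i)\text{ is ringing}\iff i\ge\max(I_k,J_k).\tag{8}$$

Suppose first that $I_k\le42$. The record is warned at $i=I_k$, where $J_k-i=I_k-10$ lies in $[-9,32]$. From one index to the next, $J_k-i$ decreases by 1 or 2. So rule 3 first applies at the first index $i\ge I_k$ with $J_k-i\le0$, which proves (8).

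This case covers all large $k$, and we continue by downward induction. Let $I_k\ge43$. By (6), $I_{k+1}\ge11$, so $J_{k+1}\ge I_{k+1}$. By induction, the least $i'\equiv2\pmod4$ for which $R(k+1,i')$ is ringing lies in $[J_{k+1},J_{k+1}+3]$. Moreover, (6) gives $J_k-32\le4J_{k+1}\le J_k-16$. Thus $i=4i'+1$ satisfies

$$I_k<J_k-31\le i\le J_k-3 .$$

Rule 2 warns level $k$ exactly at this index. As in the first case, rule 3 then first applies at the first index that is at least $J_k$. This proves (8).

The cases $n\le8$ are handled by the finite control. For $n\ge9$ we have $I_0\in\{n+1,n+2\}$ and $J_0\ge I_0$. By (8), level 0 first rings in a move $t^*\in\{J_0,J_0+1\}$, so $2n-8\le t^*\le2n-5$.

The control also keeps the number of zeros minus the number of ones modulo 16. After move $t\ge n$, this is $2n-t$ modulo 16. Its first zero after move $t^*$ occurs at $t=2n$. The automaton accepts after this move and after no other. □

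## 6 Conclusion

A 1ANN with real weights can accept $L_\#$ if and only if its self-loop weight satisfies $|w|\ge1$, and the boundary is the same online and offline. Below the boundary, no non-regular deterministic or bounded context-free language is accepted. Strictly above it, one analog neuron accepts every language, and all of P/poly in polynomial time.

The main open problems concern rational weights. If in addition $w$ is an integer, then all analog states have a common denominator and the accepted language is regular. Together with Theorem 1, this shows that rational 1ANNs cannot accept $L_\#$ when $|w|\le1$ or $w\in\mathbb Z$. The remaining case, for instance $w=3/2$, is covered neither by our results nor by the argument of [15], and the separation of rational 1ANNs from 2ANNs by $L_\#$ depends on it. By Theorem 5, a lower bound for this case must use the rationality of the other weights. We also leave open whether a rational 1ANN can accept a non-regular context-free language, and whether Theorem 1 extends to unambiguous context-free languages.
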